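# Fast Kernel Classifiers: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The online SVM algorithm LASVM converges because it is a stochastic direction search. Bordes, Ertekin, Weston and Bottou (2005) show that such a search almost surely reaches an approximate solution in finite time. Their proof studies the limit of an infinite run, and its application to SVMs imports a separate termination theorem for the SMO algorithm. Can one simply count the steps instead?

This note shows that one can. Long steps raise the objective function by a fixed amount. Short steps raise a second bounded function by a fixed amount. The probabilistic statement then follows from linearity of expectation. The proof takes about a page, includes the termination of SMO, and needs weaker hypotheses. It also gives a polynomial bound on the number of SMO steps for every choice of violating pairs.

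## 1. Introduction

Many SVM solvers improve two coefficients at a time. Batch solvers can search the whole training set for a good pair. Online solvers take the pairs that come their way, so their analysis must allow an almost arbitrary selection.

Theorem 18 of Bordes et al. (2005), the main theorem of that paper, provides such an analysis. It is stated for a search that declines to move when the boundary of the domain is within a tolerance $\kappa>0$. Their footnotes 4 and 5 extend it to the SVM problem with $\kappa=0$, which is the case that SMO and LASVM require. A step can then be arbitrarily short and gain arbitrarily little. What progress does such a step make?

This note answers the question and proves both cases together:

- Section 2 states the problem and reviews the earlier proofs.
- Section 3 contains the complete new proof.
- Section 4 derives the convergence of SMO and of LASVM with its example selection rules.
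- Section 5 compares the proofs and examines the remaining hypotheses.

## 2. Direction Search

Let $\mathcal F\subset\mathbb R^n$ be compact and convex. Let $f$ be a function on $\mathcal F$ with a continuous gradient $g=\nabla f$. We seek to maximize $f$ using a finite set $\mathcal U$ of nonzero search directions.

### 2.1 Approximate Solutions

Fix tolerances $\tau>0$ and $\kappa\ge0$. The room available from $x\in\mathcal F$ in direction $u$ is

$$\phi(x,u)=\max\{\lambda\ge0 : x+\lambda u\in\mathcal F\}.$$

The following definition and algorithm are those of Bordes et al. (2005, Section A.5).

**Definition 1** *A direction $u\in\mathcal U$ is violating at $x$ if $\phi(x,u)>\kappa$ and $u'g(x)>\tau$. A point of $\mathcal F$ with no violating direction is a $\kappa\tau$-approximate solution.*

> **Approximate Stochastic Direction Search**
>
> 1) Start from $x_0\in\mathcal F$.
> 2) At each time $t\ge1$, select $u_t\in\mathcal U$ by a rule that may be random and may depend on the past.
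>    - If $u_t$ is violating at $x_{t-1}$, let $x_t$ maximize $f$ on the segment $\{x_{t-1}+\lambda u_t : 0\le\lambda\le\phi(x_{t-1},u_t)\}$.
>    - If not, keep $x_t=x_{t-1}$.

An iteration that selects a violating direction is called a *move*. We consider two settings.

**(I)** $\kappa>0$, with arbitrary $\mathcal F$ and $\mathcal U$.

**(II)** $\kappa=0$, with the SVM domain and directions

$$\mathcal F=\Big\{x : A_k\le x_k\le B_k \text{ for all } k,\ \sum_k x_k=0\Big\},\qquad \mathcal U=\{e_i-e_j : i\ne j\},$$

where $A_k<B_k$ and the $e_k$ are the coordinate vectors.

Let $V_t$ be the event that some direction is violating at $x_{t-1}$. Let $M_t\subset V_t$ be the event that iteration $t$ is a move. Put $p_t=P(M_t\mid V_t)$, with $p_t=1$ if $P(V_t)=0$.

The theorem of Bordes et al. says that, if $\limsup p_t>0$, the search almost surely reaches a $\kappa\tau$-approximate solution in finite time and stays there. They also assume that $f$ is concave and twice continuously differentiable, and that $\mathcal U$ is a *witness family*: at each point, the feasible members of $\mathcal U$ generate the cone of feasible directions. The proof below needs none of these three assumptions.

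### 2.2 Earlier Proofs

**Limit Arguments** Keerthi and Gilbert (2002) treat setting (II) for quadratic objectives. They show that an infinite sequence of moves would converge, and seek a contradiction near its limit. Takahashi and Nishi (2005) repair the last part of that argument. Bordes et al. (2005) adapt the method to setting (I) and rely on these authors for setting (II). The simplified proof of López and Dorronsoro (2012) concerns a different statement, namely asymptotic convergence under particular selection rules.

**Counting Arguments** It is classical that a line search with enough slope and enough room gains a fixed amount. Proposition 2 below is a form of this fact. Bordes et al. (2007) already use it to count the successful steps of LaRank, for a quadratic objective and $\kappa>0$. Polynomial bounds are also known for suitably chosen working sets (Hush et al., 2006; List and Simon, 2007).

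Counting separately the steps stopped by the boundary is standard for Frank–Wolfe methods. For the pairwise variant, Lacoste-Julien and Jaggi (2015) obtain a factorial bound by enumerating configurations. Proposition 3 uses a potential function instead. It is analogous to the sum of labels with which Goldberg and Tarjan (1988) count nonsaturating pushes in their maximum flow algorithm. I know of no earlier use of this potential for SMO.

## 3. Convergence by Counting Moves

Since $g$ is uniformly continuous and $\mathcal U$ is finite, there is $\eta>0$ such that

$$\|u\|_\infty\,\|g(x+\lambda u)-g(x)\|_1\le\frac\tau2
\qquad\text{for all } x\in\mathcal F,\ u\in\mathcal U,\ 0\le\lambda\le\min\{\eta,\phi(x,u)\}. \tag{1}$$

Decrease $\eta$ if necessary, so that $\eta\le\kappa$ in setting (I) and $\eta\le\min_k(B_k-A_k)$ in setting (II).

A move from $x$ along $u$ is *long* if $\phi(x,u)\ge\eta$, and *short* otherwise. In setting (I) every move is long.

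### 3.1 Long Moves

**Proposition 2** *A long move raises $f$ by at least $\tau\eta/2$. A short move from $x$ along $u$ ends at $x+\phi(x,u)\,u$.*

**Proof** The derivative of $\lambda\mapsto f(x+\lambda u)$ exceeds $\tau$ at zero. By (1), it exceeds $\tau/2$ for $0\le\lambda\le\min\{\eta,\phi(x,u)\}$. For a long move, the candidate $\lambda=\eta$ therefore gains at least $\tau\eta/2$. For a short move, $f$ increases strictly along the whole segment. ■

### 3.2 Short Moves

Consider setting (II). A coordinate is well placed at its upper bound when its partial derivative is high, and at its lower bound when its partial derivative is low. We score a point accordingly. With $G=\max_{x\in\mathcal F}\|g(x)\|_\infty$, define

$$\Psi(x)=\sum_{k\,:\,x_k=B_k}\big(G+g_k(x)\big)\;+\sum_{k\,:\,x_k=A_k}\big(G-g_k(x)\big). \tag{2}$$

Each coordinate contributes at most one term, and each term lies in $[0,2G]$. Hence $0\le\Psi\le2nG$.

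**Proposition 3** *A short move raises $\Psi$ by at least $\tau/2$.*

**Proof** Let the move start at $x$ and follow $e_i-e_j$. We first update the index sets in (2), keeping the gradient frozen at $g=g(x)$. The move increases $x_i$ and decreases $x_j$. Only two terms can therefore disappear: $G-g_i$ if $x_i$ leaves $A_i$, and $G+g_j$ if $x_j$ leaves $B_j$.

By Proposition 2, $x_i$ reaches $B_i$ or $x_j$ reaches $A_j$. Neither coordinate travels from one of its bounds to the other, because each changes by less than $\eta$.

- If $x_i$ reaches $B_i$, the sum gains $G+g_i$ and loses at most $G+g_j$.
- If $x_j$ reaches $A_j$, the sum gains $G-g_j$ and loses at most $G-g_i$.

Any other new term is nonnegative, so the net gain is at least $g_i-g_j>\tau$. We now update the gradient. By (1), this changes the sum by at most $\tau/2$. ■

### 3.3 Finite Convergence

Let $\Delta$ be a constant with $\max f-f(x_0)\le\Delta$, for instance $\max f-\min f$.

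**Proposition 4** *Whatever directions are selected, the search makes at most $N$ moves, where*

$$N=\frac{2\Delta}{\tau\eta}\ \text{ in setting (I)},\qquad
N=\Big(1+\frac{2\Delta}{\tau\eta}\Big)\Big(1+\frac{4nG}{\tau}\Big)\ \text{ in setting (II)}.$$

**Proof** Since $f$ never decreases, Proposition 2 allows at most $2\Delta/(\tau\eta)$ long moves. In setting (II), Proposition 3 allows at most $4nG/\tau$ short moves without an intervening long move. ■

**Theorem 5** *In either setting, assume $\sum_t p_t=\infty$. This holds in particular when $\limsup p_t>0$. Then, with probability one, the search reaches a $\kappa\tau$-approximate solution after finitely many iterations and stays there.*

**Proof** The search never leaves an approximate solution, so $V_1\supset V_2\supset\cdots$. The expected number of moves is at most $N$. Thus

$$P(V_T)\sum_{t=1}^T p_t\;\le\;\sum_{t=1}^T p_t\,P(V_t)\;=\;\sum_{t=1}^T P(M_t)\;\le\;N. \tag{3}$$

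Letting $T\to\infty$ gives $P\big(\bigcap_T V_T\big)=0$. ■

**Conditioning on the Past** One may also read the hypothesis as concerning the random variables $q_t=P(M_t\mid\text{history before } t)$. The same count gives $E\sum_t q_t\le N$, so $\sum_t q_t$ is almost surely finite. If $\limsup q_t>0$ almost surely on $\bigcap_T V_T$, this event again has probability zero.

## 4. Application to Support Vector Machines

Take labels $y_k=\pm1$, a constant $C>0$, and a positive semidefinite kernel matrix $K$. Choose $R>0$ with $|K_{kl}|\le R$ for all $k,l$. The SVM dual problem is setting (II) with the concave objective

$$W(\alpha)=\sum_k\alpha_ky_k-\frac12\sum_{k,l}\alpha_k\alpha_lK_{kl}$$

and the bounds $A_k=\min(0,Cy_k)$ and $B_k=\max(0,Cy_k)$. Direction $e_i-e_j$ is violating exactly when $\alpha_i<B_i$, $\alpha_j>A_j$ and $g_i-g_j>\tau$. We then call $(i,j)$ a *violating pair*.

The algorithms start from $\alpha=0$, so we can take $\Delta=nC$. We also have $G\le1+nCR$. A step $\lambda(e_i-e_j)$ changes each partial derivative by at most $2R\lambda$, so $\eta=\min\{C,\tau/(4nR)\}$ is admissible. Therefore

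$$N\le\Big(1+\max\Big\{\frac{2n}{\tau},\frac{8n^2CR}{\tau^2}\Big\}\Big)\Big(1+\frac{4n(1+nCR)}{\tau}\Big). \tag{4}$$

A standard estimate shows that an approximate solution $\alpha$ is nearly optimal. Let $\alpha^*\ne\alpha$ be a maximizer and put $d=\alpha^*-\alpha$. The positive and negative parts of $d$ have the same total $m\le nC/2$. If $d_i>0>d_j$, then $\alpha_i<B_i$ and $\alpha_j>A_j$, which forces $g_i-g_j\le\tau$. Concavity gives

$$W(\alpha^*)-W(\alpha)\le d'g(\alpha)\le m\tau\le nC\tau/2.$$

**Example (SMO)** A search that selects a violating direction whenever one exists stops within $N$ iterations. This proves Theorem 17 of Bordes et al. In particular, SMO stops within the bound (4), however its violating pairs are chosen.

**Example (LASVM)** LASVM maintains a set $\mathcal S$ of indices. Each online iteration picks an example $k$, calls PROCESS($k$), and then calls REPROCESS. We need three properties, all immediate from the pseudocode of Bordes et al. (2005, Section 3.2):

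a) The vector $\alpha$ changes only through moves.

b) PROCESS($k$) ensures that $k\in\mathcal S$ and deletes no index.

c) REPROCESS makes a move if $\mathcal S$ contains a violating pair. Otherwise it leaves $\alpha$ and $\mathcal S$ unchanged.

By (a), there are at most $N$ moves. Suppose that $(i,j)$ is currently violating. Until the next move, this pair stays violating and $\mathcal S$ can only grow. By (c), *the next move occurs no later than the first online iteration in which $\mathcal S$ contains both $i$ and $j$.* This observation covers each way of picking examples.

- **Epochs.** An epoch picks every example, so it contains a move unless it starts at an approximate solution. At most $N$ epochs are needed, in any order of presentation.

- **Random selection.** Suppose that, given the past, each index outside $\mathcal S$ is picked with probability at least $\pi>0$. Uniform sampling gives $\pi=1/n$. Group the online iterations two by two. A group that starts with a violating pair contains a move with probability at least $\pi^2$. Inequality (3), with $t$ indexing the groups, gives almost sure convergence in finite time.

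- **Gradient or active selection with randomized search.** These rules keep the best of $M$ independent uniform draws. As Bordes et al. observe, all the draws may equal a given index. The previous case applies with $\pi=n^{-M}$.

- **Gradient or active selection with exhaustive search.** These rules pick an index outside $\mathcal S$ whenever there is one. While a violating pair exists, a move therefore occurs within $n$ online iterations. At most $nN$ online iterations are needed.

Property (c) reflects the published REPROCESS, which exits before its removal step when it finds no violating pair. The original analysis relies on this too.

## 5. Discussion

### 5.1 Comparison of the Proofs

The original proof shows that a domain with a finite witness family is a polytope, and deduces that $\phi$ is continuous (Bordes et al., 2005, Propositions 4, 8 and 10 and Theorem 9). It then shows that the iterates form a Cauchy sequence and obtains a contradiction at the limit (Propositions 14–16). Finally, it splits the failure event according to the time at which the iterates freeze. The case $\kappa=0$ additionally requires the Keerthi–Gilbert theorem and its repair.

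Section 3 uses none of these results and never considers a limit point. Setting (I) needs only the classical Proposition 2 and inequality (3), which is the first moment argument familiar from the Borel–Cantelli lemma. Setting (II) adds only Proposition 3, which replaces the imported termination theorem.

### 5.2 Role of the Hypotheses

The condition $\sum_tp_t=\infty$ is sharp. Take $\mathcal F=[0,1]$, $f(x)=x$, $\mathcal U=\{\pm1\}$, $x_0=0$ and $\kappa=\tau=1/2$. Select $u_t=+1$ independently with probability $p_t<1$. The search stays at zero forever with probability $\prod_t(1-p_t)$, which is positive when $\sum_tp_t<\infty$.

The tolerance $\kappa$ cannot be dropped in general. Take the triangle $\{(a,b): |b|\le a\le1\}$ with $f(a,b)=-a$, $\tau=1/2$ and $\kappa=0$. Its six edge directions together with $(-1,\pm2)$ form a witness family. Alternating the last two directions from $(1,-1)$ produces the endless sequence of moves

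$$(1,-1)\to(\tfrac13,\tfrac13)\to(\tfrac19,-\tfrac19)\to\cdots.$$

### 5.3 Theoretical Questions

Ramesh et al. (2023, Section 3.1) remark that an exponential number of truncated steps is not obviously excluded, even when one always selects the maximal violating pair. Bound (4) is polynomial in $n$, $CR$ and $1/\tau$ for every selection rule. It does not give the logarithmic dependence on accuracy that they study, and its exponents have not been optimized. The true worst case remains to be determined.

## 6. Conclusion

Every move of the direction search makes a fixed amount of progress, either in the objective function or in the placement of coordinates at their bounds. The number of moves is therefore bounded. Taking expectations yields the convergence theorem of Bordes et al., including the case $\kappa=0$ that SMO and LASVM use.
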